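\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array,tabularx,stmaryrd}
\newcommand{\bvec}{{\bf b}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\hvec}{{\bf h}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\evec}{{\bf e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Kalman Rank Condition Characterizes Global Observability of Recurrent ReLU Networks with Generic Gain and Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
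This paper studies when the initial state of an $n$-node recurrent network $\xvec(t+1)=\sigma(gA\xvec(t)+\bvec)$ is determined by finitely many measurements of selected nodes. The activation $\sigma$ is continuous, nondecreasing, and piecewise affine, as are ReLU and leaky ReLU. For every matrix $A$ and almost every gain $g$ and bias $\bvec$, we prove that global finite-horizon observability is equivalent to the Kalman rank condition along all trajectories. If the rank condition holds with horizon $L\geq1$, the network is globally observable with horizon $(n+2)L$. It follows that, on every directed graph and for almost all weights and biases, a leaky ReLU network is observable from exactly the same node sets as a generic linear system. For ReLU networks, we show that the best case over all weights on a given graph, zero weights included, is governed by a doubled Hall condition. Finally, for almost every dense ReLU network of rank $r$, any $2r+1$ positive readings at positive times determine the current state, and the minimum number of observation nodes is determined to within one by $r$ and the smallest number of active nodes.
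\end{abstract}

\section{Introduction}\label{sec:intro}
A dynamical network is observable if its initial state can be recovered from measurements taken over time. Usually only a few nodes can be measured, so one wants to know which sets of nodes suffice and how small such a set can be \cite{liu13}. The measured nodes are called observation nodes.

For linear systems, both questions have complete answers. Observability is equivalent to Kalman's rank condition \cite{kalman}. For almost all weights on a given graph, it is equivalent to Lin's reachability and matching conditions \cite{lin}, and a smallest observation set can be found in polynomial time \cite{olshevsky,pequito}. For nonlinear systems, a rank condition normally separates only nearby states \cite{hermann}. Global results are known when the dynamics or the output may be perturbed in a large space of functions \cite{aeyels,takens}, and structural results for nonlinear networks likewise let the node functions vary \cite{joly,angulo}. In a recurrent neural network (RNN), however, the activation and the output coordinates are fixed. Albertini and Sontag \cite{albertini} characterized observability of RNNs with freely chosen inputs, under an independence property of the activation that ReLU does not have.

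ReLU networks are piecewise affine (PWA) systems. Observability of a PWA system does not follow from that of its affine parts \cite{bemporad}, because trajectories in different regions may produce the same output. Tests for systems with unknown switching therefore compare pairs of mode sequences \cite{vidal,babaali}. Injectivity of a single ReLU layer is characterized by the ranks of its active rows \cite{puthawala}, but this concerns one time step in which all nodes are visible.

Sun, Ching, and Akutsu \cite{sun} recently studied the number of observation nodes needed for global finite-horizon observability of ReLU networks. They used the loss of rank on an activation region to prove that at least $n/2$ nodes are necessary on $\R^n$, and they constructed networks attaining this bound. They also noted that the Kalman condition is exact when the weights, biases, and states are nonnegative, so that no switching occurs. For leaky ReLU networks of bounded indegree, the best and worst cases were determined in \cite{leaky}. These results concern extremal members of a class. They leave open whether rank loss is the only obstruction to observability, and how many observation nodes a given network or graph requires.

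This paper shows that rank loss is the only obstruction once the biases and one scalar gain are generic. The contributions are as follows.
\begin{itemize}
\item[(i)] Let the activation be continuous, nondecreasing, and PWA. For every matrix $A$ and almost every gain and bias, global finite-horizon observability is equivalent to the Kalman rank condition along all trajectories (Theorem \ref{thm:main}). The matrix may be sparse, singular, symmetric, or otherwise structured. An example shows that a generic bias alone is not enough.

\item[(ii)] If the activation is also strictly increasing, as leaky ReLU is, then Lin's conditions characterize global observability for almost all weights and biases on any graph. This gives the exact minimum number of observation nodes (Theorem \ref{thm:lin}). For ReLU, we characterize the observation sets that work for some weights on a given graph, zero weights being allowed (Theorem \ref{thm:hall}). This sharpens the bound $n/2$ of \cite{sun} to an exact formula for each graph. Both results concern the state domain $\R^n$.

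\item[(iii)] For almost every dense ReLU network of rank $r$, any $2r+1$ positive readings at positive times determine the current state (Theorem \ref{thm:readings}). The minimum number of observation nodes is $n-\min(r,a)$ or one more, where $a$ is the smallest possible number of active nodes (Theorem \ref{thm:number}).
\end{itemize}

The key step compares two trajectories with equal outputs. Whenever their activation patterns differ, a disturbance enters the linearized equation for their difference. We show that the output responses to all these disturbances lie in one space of dimension at most $2n$, however long the horizon is. Hence there is a time window in which no new disturbance reaches the output, and the linear rank test applies in that window.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:rank} proves the rank criterion. Section \ref{sec:graph} treats networks on a given graph, Section \ref{sec:dense} treats dense ReLU networks, and Section \ref{sec:conclusion} concludes. Table \ref{tab:notation} lists the notation.

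\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\small
\begin{tabularx}{\columnwidth}{>{\raggedright\arraybackslash}p{0.16\columnwidth}>{\raggedright\arraybackslash}X}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\iv{p}{q}$ & The set $\{p,p+1,\ldots,q\}$\\
$[z]_+$ & $\max(z,0)$\\
$\evec_i$, $\evec_I$ & The $i$-th unit vector; the exterior product of the $\evec_i$, $i\in I$, in increasing order\\
$\R^I$, $\pi_I$ & The vectors in $\R^n$ supported on $I$; the coordinate projection onto them\\
$\Lambda^dW$ & The $d$-th exterior power of $W$, whose entries are the $d\times d$ minors of $W$\\
$\Gamma(S)$ & The set of out-neighbors of the nodes in $S$\\
$\nu(G)$ & The size of a maximum matching in an undirected graph $G$\\
\hline
\end{tabularx}
\end{table}

\section{Problem Formulation}\label{sec:problem}
Consider the following RNN with $n\geq2$ nodes:
\begin{equation}\label{eq:rnn}
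\xvec(t+1)=\sigma(W\xvec(t)+\bvec),\qquad \yvec(t)=C\xvec(t).
\end{equation}
The matrix $C$ selects the coordinates in a set $O\subseteq\iv1n$ of observation nodes, and $H:=\iv1n\setminus O$ is the set of hidden nodes. The activation $\sigma$ acts componentwise. Throughout the paper, it is continuous, nondecreasing, and PWA with finitely many pieces. The main examples are
\begin{eqnarray*}
&&\textbf{ReLU function:}\quad \sigma(z)=[z]_+,\\
&&\textbf{Leaky ReLU function:}\quad \sigma(z)=\max(z,\alpha z),\quad 0<\alpha<1.
\end{eqnarray*}
The state domain $X$ is $\R^n$. If $\sigma\geq0$, we also allow $X=\R^n_{\geq0}$. In both cases $X$ is convex and invariant.

The network is \emph{observable from $O$ with horizon $N$} if the map $\xvec(0)\mapsto(\yvec(0),\ldots,\yvec(N))$ is injective on $X$. It is \emph{observable from $O$} if this holds for some $N$. This is the global notion used in \cite{sun}. The minimum size of such a set $O$ is denoted by $m^\star$.

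We assign each breakpoint of $\sigma$ to the piece on its left. For a trajectory and $t\geq1$, write
\[
\uvec(t):=W\xvec(t-1)+\bvec,\qquad \xvec(t)=D(t)\uvec(t)+\beta(t),
\]
where the diagonal matrix $D(t)$ and the vector $\beta(t)$ contain the slopes and intercepts of the pieces in which the $u_i(t)$ lie. For ReLU, node $i$ is \emph{active} at time $t$ if $u_i(t)>0$, and $D(t)$ is the projection onto the active nodes. For the trajectory starting at $\xi$, define
\begin{equation}\label{eq:kalman}
\mathcal O_L(\xi):=
\begin{bmatrix}
C\\ CD(1)W\\ \vdots\\ CD(L)W\cdots D(1)W
\end{bmatrix}.
\end{equation}
The \emph{rank condition holds with horizon $L$} if $\rank\mathcal O_L(\xi)=n$ for every $\xi\in X$. For a given $L$, this involves finitely many matrices, one for each realizable activation sequence.

Let $\F_\sigma\subset\R$ be the field generated by the slopes, intercepts, and breakpoints of $\sigma$. For $A\in\R^{n\times n}$, let $\F$ be the field generated by $\F_\sigma$ and the entries of $A$. We say that the network with $W=gA$ has \emph{generic gain and bias} if $g,b_1,\ldots,b_n$ are algebraically independent over $\F$.

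\begin{remark}
The field $\F$ is countable, and the zero set of a nonzero polynomial has measure zero. Hence, for every $A$, almost every $(g,\bvec)\in\R^{n+1}$ is generic. The exceptional set does not depend on $O$ or on the initial state.
\end{remark}

\section{Recurrent Neural Networks with Generic Gain and Bias}\label{sec:rank}
We begin with an example in which the rank condition does not imply observability. Let $\sigma(z)=\max(z,z/4)$ and $y(t)=x_1(t)$, and consider
\begin{eqnarray*}
x_1(t+1)&=&\sigma\bigl(g(x_2(t)-x_3(t))+b_1\bigr),\\
x_2(t+1)&=&\sigma\bigl(gx_3(t)+b_2\bigr),\\
x_3(t+1)&=&\sigma\bigl(g(x_1(t)+2x_3(t))+b_3\bigr).
\end{eqnarray*}
Writing $d_i(t)\in\{1,\frac14\}$ for the diagonal entries of $D(t)$, we have
\[
\det\mathcal O_2(\xi)=g^3d_1(1)d_1(2)\bigl(d_2(1)-2d_3(1)\bigr).
\]
Thus the rank condition holds for all $g\neq0$ and all $\bvec$. However, for $g=1$ and $\bvec=(1,1,-3)$, the states $(2,2,1)$ and $(2,\frac12,-\frac12)$ are fixed points with the same output. Both persist under small changes of $\bvec$, and both then have $x_1=b_1+b_2$. So, at $g=1$, the network is unobservable for an open set of biases.

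We now show that such failures occur only on a null set of pairs $(g,\bvec)$. In the rest of this section, $W=gA$ and the gain and bias are generic. For a trajectory, put
\[
\Phi(t,s):=D(t)A\,D(t-1)A\cdots D(s+1)A\quad(t>s),\qquad \Phi(s,s):=I_n.
\]
These matrices have entries in $\F$. By induction on $t$,
\begin{equation}\label{eq:solution}
g^{-t}\xvec(t)=\Phi(t,0)\xvec(0)+\sum_{s=1}^{t}g^{-s}\Phi(t,s)\bigl(D(s)\bvec+\beta(s)\bigr).
\end{equation}
The same bias enters at every time step, but with a different power of $g$. The first lemma uses this to separate the time steps.

\begin{lemma}\label{lem:separate}
Let the matrices $M,E_1,\ldots,E_T$ and the vectors $\fvec_1,\ldots,\fvec_T$ have entries in $\F$. Suppose that
\[
M\xi+\sum_{s=1}^Tg^{-s}(E_s\bvec+\fvec_s)=0
\]
for some real vector $\xi$. Then every real row vector $\lambda$ with $\lambda M=0$ satisfies $\lambda E_s=0$ and $\lambda\fvec_s=0$ for all $s$.
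\end{lemma}
\begin{proof}
The left kernel of $M$ has a basis with entries in $\F$, so we may assume that $\lambda$ has entries in $\F$. Then $\sum_sg^{T-s}(\lambda E_s\bvec+\lambda\fvec_s)=0$ is a linear relation over $\F$ among the distinct monomials $g^{T-s}b_j$ and $g^{T-s}$. By algebraic independence, all its coefficients vanish.
\end{proof}

Next, consider two trajectories $\xvec$ and $\xvec'$, and mark all quantities of the second with a prime. For later use, we let the measured nodes depend on time. Let $C(0),\ldots,C(T)$ be coordinate selection matrices, some of which may have no rows. For $s\in\iv0T$, let $R(s)$ be the block column whose $t$-th block, $t\in\iv0T$, is
\[
C(t)\Phi(t,s)\quad\text{if }t\geq s,\qquad 0\quad\text{if }t<s.
\]
Up to powers of $g$, this is the linearized response of the outputs to a change of $\xvec(s)$. Define
\[
M:=\begin{bmatrix}R(0)&-R'(0)\end{bmatrix},
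\]
which has $2n$ columns. For a row vector $\lambda=(\lambda_0,\ldots,\lambda_T)$, the vectors $q(s):=\lambda R(s)$ satisfy
\begin{equation}\label{eq:adjoint}
q(T)=\lambda_TC(T),\qquad q(s-1)=\lambda_{s-1}C(s-1)+q(s)D(s)A.
\end{equation}

\begin{lemma}\label{lem:key}
Suppose that $C(t)\xvec(t)=C(t)\xvec'(t)$ for all $t\in\iv0T$. If $\lambda M=0$, then, for all $s\in\iv1T$,
\[
\lambda R(s)\bigl(D(s)-D'(s)\bigr)=0\qquad\text{and}\qquad \lambda R(s)\bigl(\beta(s)-\beta'(s)\bigr)=0.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:solution}, equality of the outputs is an equation of the form in Lemma \ref{lem:separate}, with $\xi=(\xvec(0),\xvec'(0))$ and
\[
E_s=R(s)D(s)-R'(s)D'(s),\qquad \fvec_s=R(s)\beta(s)-R'(s)\beta'(s).
\]
Hence, with $q'(s):=\lambda R'(s)$,
\begin{equation}\label{eq:match}
q(s)D(s)=q'(s)D'(s),\qquad q(s)\beta(s)=q'(s)\beta'(s),\qquad s\in\iv1T.
\end{equation}
The first identity, together with \eqref{eq:adjoint} and its primed version, gives $q(s)=q'(s)$ for all $s\in\iv0T$. Substituting this into \eqref{eq:match} proves the lemma.
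\end{proof}

The following proposition passes from local to global information. Its rank assumption concerns only the first trajectory, and the second may start arbitrarily far away.

\begin{proposition}\label{prop:merge}
Let $L\geq1$, and suppose that $\rank\mathcal O_L(\xvec(jL))=n$ for all $j\in\iv0{n+1}$. If a trajectory $\xvec'$ has the same outputs as $\xvec$ for $t\in\iv0{(n+2)L}$, then $\xvec'(t)=\xvec(t)$ for all $t\geq(n+1)L$.
\end{proposition}
\begin{proof}
Take $T=(n+2)L$ and $C(t)=C$. The difference $\delta(t):=\xvec(t)-\xvec'(t)$ satisfies
\begin{equation}\label{eq:difference}
\delta(t)=gD(t)A\,\delta(t-1)+\wvec(t),\qquad
\wvec(t):=\bigl(D(t)-D'(t)\bigr)\uvec'(t)+\beta(t)-\beta'(t).
\end{equation}
By Lemma \ref{lem:key}, each vector $R(s)\wvec(s)$ is annihilated by the left kernel of $M$. It therefore lies in the column space of $M$, which has dimension at most $2n$.

Let $\tau(s)$ be the index of the first nonzero block of $R(s)\wvec(s)$, with $\tau(s)=\infty$ if this vector is zero. Note that $\tau(s)\geq s$. Choose one vector $R(s)\wvec(s)$ for each value of $\tau$ in $\iv{L+1}T$. These vectors are linearly independent, since their first nonzero blocks are different, and they vanish in the blocks $0,\ldots,L$. The $n$ columns of $R(0)$ are already independent in those blocks, since $\rank\mathcal O_L(\xvec(0))=n$. The chosen vectors and the columns of $R(0)$ are thus jointly independent. Consequently, $\tau$ takes at most $n$ values in $\iv{L+1}T$.

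One of the $n+1$ intervals $\iv{jL+1}{(j+1)L}$, $j\in\iv1{n+1}$, therefore contains no value of $\tau$. Let $s_0=jL$ for this interval. For every $s\in\iv{s_0+1}{s_0+L}$, we have $\tau(s)\geq s>s_0$, and hence $\tau(s)>s_0+L$. By \eqref{eq:difference}, for $t\in\iv{s_0}{s_0+L}$,
\[
0=C\delta(t)=g^{t-s_0}C\Phi(t,s_0)\delta(s_0)+\sum_{s=s_0+1}^{t}g^{t-s}C\Phi(t,s)\wvec(s).
\]
Every term of the sum vanishes because $t<\tau(s)$. Thus $\mathcal O_L(\xvec(s_0))\delta(s_0)=0$, so $\delta(s_0)=0$. The trajectories coincide from time $s_0\leq(n+1)L$ onward.
\end{proof}

For the converse direction, we must deal with trajectories that meet a breakpoint or start on the boundary of $X$.

\begin{lemma}\label{lem:open}
For every $\xi\in X$ and every $L$, there is a nonempty open subset of $\R^n$, contained in $X$, all of whose points generate the same $D(t)$ and $\beta(t)$, $t\in\iv1L$, as $\xi$.
\end{lemma}
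\begin{proof}
Consider the trajectory from $\xi$. Let $B$ be the set of pairs $(i,t)$, $t\in\iv1L$, for which $u_i(t)$ is a breakpoint, say $c_{i,t}$. Let $B_0=\{i\mid\xi_i=0\}$ if $X=\R_{\geq0}^n$, and let $B_0=\emptyset$ otherwise. Put $\rho_{i,t}:=\evec_i\tr A\Phi(t-1,0)$. By \eqref{eq:solution}, for $(i,t)\in B$,
\[
\rho_{i,t}\xi+\sum_{s=1}^{t-1}g^{-s}\evec_i\tr A\Phi(t-1,s)\bigl(D(s)\bvec+\beta(s)\bigr)+g^{-t}(b_i-c_{i,t})=0.
\]
Together with $\evec_i\tr\xi=0$ for $i\in B_0$, these equations have the form in Lemma \ref{lem:separate}.

We claim that the rows $\rho_{i,t}$, $(i,t)\in B$, and $\evec_i\tr$, $i\in B_0$, are linearly independent. A nontrivial dependence $\lambda$ would have $\lambda_{i,t}\neq0$ for some $(i,t)\in B$. For the largest such $t$, we would get $\lambda E_t=\sum_i\lambda_{i,t}\evec_i\tr\neq0$, contrary to Lemma \ref{lem:separate}.

Hence there is a vector $\vvec$ with $g^t\rho_{i,t}\vvec=-1$ on $B$ and $v_i=1$ on $B_0$. Freeze $D(t)$ and $\beta(t)$, and run the resulting affine recursion from $\xi+\varepsilon\vvec$. For small $\varepsilon>0$, this state is interior to $X$. Each pre-activation indexed by $B$ decreases by $\varepsilon$, so all pre-activations up to time $L$ lie in the interiors of their original pieces. The same holds for all nearby initial states. By induction on $t$, the affine recursion from these states is the true trajectory.
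\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be continuous, nondecreasing, and PWA, let $A\in\R^{n\times n}$ be arbitrary, and let the network \eqref{eq:rnn} with $W=gA$ have generic gain and bias. Then the following statements hold for every $O$.
\begin{itemize}
\item[(a)] If the network is observable from $O$ with horizon $N$, then the rank condition holds with horizon $N$.
\item[(b)] If the rank condition holds with horizon $L\geq1$, then the network is observable from $O$ with horizon $(n+2)L$.
\end{itemize}
In particular, $m^\star$ is the smallest size of a set $O$ that satisfies the rank condition with some horizon.
\end{theorem}
\begin{proof}
(a) Let $\xi\in X$. On the open set given by Lemma \ref{lem:open}, the observation map is affine with linear part $\mathcal O_N(\xi)$. Since the map is injective, this matrix has rank $n$.

(b) By Proposition \ref{prop:merge}, two trajectories in $X$ with equal outputs up to time $(n+2)L$ coincide at time $(n+1)L$. To go back to time $0$ step by step, it suffices to show that, for $\xi,\xi'\in X$,
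\[
C\xi=C\xi'\quad\text{and}\quad\sigma(W\xi+\bvec)=\sigma(W\xi'+\bvec)\qquad\text{imply}\qquad\xi=\xi'.
\]
Let $\eta=(\xi+\xi')/2\in X$, and let $D(1)$ be the first slope matrix of the trajectory from $\eta$. Suppose that the $i$-th components of $W\xi+\bvec$ and $W\xi'+\bvec$ differ. By monotonicity, $\sigma$ is constant between them, so the $i$-th diagonal entry of $D(1)$ is zero. Therefore $D(1)W(\xi-\xi')=0$. Together with $C(\xi-\xi')=0$, this gives $\mathcal O_L(\eta)(\xi-\xi')=0$, and hence $\xi=\xi'$.
\end{proof}

\begin{remark}
For ReLU on $X=\R^n_{\geq0}$, with nonnegative weights and positive biases, we have $D(t)=I_n$, and the rank condition is the one in \cite[Proposition 5]{sun}. Under generic gain and bias, Theorem \ref{thm:main} removes the sign restrictions.
\end{remark}

\section{Recurrent Neural Networks on a Given Graph}\label{sec:graph}
In this section, $X=\R^n$ and $G$ is a directed graph on $\iv1n$, possibly with self-loops. A network is \emph{supported on $G$} if $W_{ij}=0$ whenever $j\to i$ is not an edge.

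\subsection{Leaky ReLU Networks}
Lin's conditions \cite{lin}, written for observability, are as follows.
\begin{itemize}
\item[(L1)] Every node has a directed path, possibly of length zero, to $O$.
\item[(L2)] $|\Gamma(S)|\geq|S|$ for every $S\subseteq H$.
\end{itemize}
We first show that they give full rank when the slopes vary in time and the weights do not. The decomposition into paths and cycles in the proof is Lin's.

\begin{lemma}\label{lem:cactus}
Assume (L1) and (L2). For any invertible diagonal matrices $D(1),\ldots,D(n-1)$, there is a matrix $W$ supported on $G$ for which the matrix \eqref{eq:kalman} with $L=n-1$ has rank $n$.
\end{lemma}
\begin{proof}
Index the rows of \eqref{eq:kalman} by pairs $(o,t)$ with $o\in O$. The entry in row $(o,t)$ and column $j$ is a sum over the walks of length $t$ from $j$ to $o$. Each walk contributes the product of its edge weights times a nonzero factor from the matrices $D(s)$.

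By (L2) and Hall's theorem, we can choose one outgoing edge for each hidden node so that the heads are distinct. These edges partition the nodes into paths ending in $O$ and cycles contained in $H$. We start with all weights equal to zero and enlarge a set $V\supseteq O$ while preserving three properties:
\begin{itemize}
\item all edges of nonzero weight have both ends in $V$;
\item every node of $V$ has a unique shortest walk to $O$ along edges of nonzero weight;
\item the columns indexed by $V$ are independent in the rows with $t\leq|V|-1$.
\end{itemize}
Initially, let $V$ be the union of the paths, and give their edges weight $1$. A node at distance $t$ from the end $o$ of its path has a single nonzero entry, in row $(o,t)$. So the three properties hold.

Suppose that $v:=|V|<n$. By (L1), there is an edge $p\to p'$ with $p\notin V$ and $p'\in V$. Let $Y$ be the cycle containing $p$, and let $c=|Y|$. Give the edge $p\to p'$ weight $1$ and all edges of $Y$ a common weight $z\neq0$. The first two properties hold for $V\cup Y$, and the columns indexed by $V$ do not change.

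Let the shortest walk from $p'$ to $O$ have length $d\leq v-1$ and end at $o$. A walk of length $t$ from $Y$ to $O$ uses at most $t-1-d$ edges of $Y$. Hence, in the rows of time $t$, the columns indexed by $Y$ have degree at most $t-1-d$ in $z$. In row $(o,t)$ with $t\geq d+1$, the coefficient of $z^{t-1-d}$ is nonzero in exactly one of these columns, namely that of the node $t-1-d$ steps before $p$ on $Y$.

Choose $v$ rows with $t\leq v-1$ in which the columns of $V$ are independent, and add the rows $(o,t)$, $t\in\iv{v}{v+c-1}$. In the columns $V$ and $Y$, they form a square matrix
\[
\begin{bmatrix}B_{11}&B_{12}(z)\\ B_{21}&B_{22}(z)\end{bmatrix},
\]
where $B_{11}$ is invertible and the entries of $B_{12}$ have degree at most $v-2-d$. In the Schur complement $B_{22}-B_{21}B_{11}^{-1}B_{12}$, divide row $(o,t)$ by $z^{t-1-d}$ and let $z\to\infty$. The limit has exactly one nonzero entry in each row and each column. Thus the third property holds for $V\cup Y$ when $z$ is large. We fix such a $z$ and continue until $V=\iv1n$.
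\end{proof}

Let $\kappa$ be the number of sink components of $G$, that is, strongly connected components with no outgoing edge. Let $G_1$ be the bipartite graph whose left side is $\iv1n$ and whose right side consists of a copy of $\iv1n$ and the $\kappa$ sink components. A left vertex is joined to its out-neighbors and to the sink component containing it, if there is one.

\begin{theorem}\label{thm:lin}
Let $\sigma$ be continuous, strictly increasing, and PWA. For almost all edge weights on $G$ and almost all biases, the network is observable from $O$ if and only if (L1) and (L2) hold. In that case, horizon $(n+2)(n-1)$ suffices. For these networks,
\[
m^\star=n+\kappa-\nu(G_1).
\]
\end{theorem}
\begin{proof}
If (L1) fails, some initial coordinate never affects the output. If (L2) fails for $S$, the columns of $W$ indexed by $S$ are dependent. There is then a nonzero $\hvec\in\R^S$ with $W\hvec=0$ and $C\hvec=0$, and the states $0$ and $\hvec$ are indistinguishable.

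Conversely, assume (L1) and (L2). If $G$ has no edges, then $O=\iv1n$ and there is nothing to prove. Otherwise, let the edge weights and biases be algebraically independent over $\F_\sigma$, which holds almost everywhere. All slopes of $\sigma$ are positive. By Lemma \ref{lem:cactus}, for each sequence of slope matrices, some $n\times n$ minor of \eqref{eq:kalman} with $L=n-1$ is a nonzero polynomial over $\F_\sigma$ in the edge weights. This minor does not vanish at our weights, so the rank condition holds with horizon $n-1$.

Let $g$ be one of the edge weights and put $A=W/g$. The number $g$, the ratios of the other edge weights to $g$, and the biases are again algebraically independent over $\F_\sigma$. Hence the gain and bias are generic, and Theorem \ref{thm:main}(b) applies.

The minimization under (L1) and (L2) is the same as for linear systems \cite{olshevsky,pequito}, and we include the short argument. Condition (L1) says that $O$ meets every sink component. If both conditions hold, we can match $H$ to out-neighbors and one node of $O$ to each sink component, so $\nu(G_1)\geq n-|O|+\kappa$. Conversely, take a maximum matching. Let $H_0$ be the set of left vertices matched to out-neighbors, and suppose that $k$ sink components are matched. Let $O$ consist of the complement of $H_0$ and one node from each unmatched sink component. Then both conditions hold and $|O|\leq n-|H_0|+\kappa-k=n+\kappa-\nu(G_1)$.
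\end{proof}

\begin{remark}\label{rem:jump}
Suppose that $G$ is strongly connected and its nodes can be covered by disjoint cycles. For example, the second condition holds if all indegrees and outdegrees equal $K$. Then almost every leaky ReLU network on $G$ is observable from any single node. With the same weights, the ReLU network has $m^\star=n$. Indeed, $W$ is invertible for almost all weights, so the nonempty open set $\{\xi\mid W\xi+\bvec<0\}$ is mapped to $0$ in one step.
\end{remark}

\subsection{ReLU Networks}
In view of Remark \ref{rem:jump}, for ReLU we ask which observation sets work for \emph{some} network supported on $G$. Edge weights may be zero, and no genericity is assumed.

Let $G_2$ be the undirected graph with three vertices $j',j'',\bar j$ for each node $j$. It has the edge $j'j''$ for every $j$, and the edges $j'\bar i$ and $j''\bar i$ for every edge $j\to i$ of $G$.

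\begin{theorem}\label{thm:hall}
There is a ReLU network supported on $G$ that is observable from $O$ on $\R^n$ if and only if
\begin{equation}\label{eq:hall}
|\Gamma(S)|\geq2|S|\qquad\text{for every }S\subseteq H.
\end{equation}
The minimum of $m^\star$ over all ReLU networks supported on $G$ is $2n-\nu(G_2)$.
\end{theorem}
\begin{proof}
For necessity, we apply the argument of \cite[Theorem 3]{sun} to a subset of the hidden nodes. Suppose that $S\subseteq H$ and $|\Gamma(S)|<2|S|$. Let $\alpha_i$ be the restriction of the $i$-th row of $W$ to $\R^S$, so that $\alpha_i=0$ for $i\notin\Gamma(S)$. Choose $\vvec\in\R^S$ with $\alpha_i\vvec\neq0$ whenever $\alpha_i\neq0$. After replacing $\vvec$ by $-\vvec$ if necessary, the set $I=\{i\mid\alpha_i\vvec>0\}$ has at most $|\Gamma(S)|/2<|S|$ elements. Hence some nonzero $\hvec\in\R^S$ satisfies $\alpha_i\hvec=0$ for all $i\in I$. For large $c>0$, each node has either equal pre-activations or two negative pre-activations at the states $c\vvec$ and $c\vvec+\hvec$. These states have the same $\yvec(0)$ and the same $\xvec(1)$, so they are indistinguishable.

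For sufficiency, apply Hall's theorem to two copies of each hidden node. By \eqref{eq:hall}, each $j\in H$ can be assigned two distinct out-neighbors, called its children, so that every node has at most one parent. In the resulting parent--child graph, a cycle is determined by following parents from any of its nodes. Thus at most one child of $j$ lies on a cycle. Name the children $j^+$ and $j^-$ so that $j^+$ lies on no cycle, and consider the network
\[
x_{j^+}(t+1)=[x_j(t)]_+,\qquad x_{j^-}(t+1)=[-x_j(t)]_+,\qquad j\in H,
\]
in which nodes without a parent are updated to $0$. For $t\geq1$ all states are nonnegative, so $x_j(t)=x_{j^+}(t+1)$. The sequence $j,j^+,(j^+)^+,\ldots$ has no repetitions and reaches $O$ within $|H|$ steps. Hence the outputs up to time $|H|+1$ determine $\xvec(1)$. Finally, $x_j(0)=x_{j^+}(1)-x_{j^-}(1)$ for $j\in H$.

It remains to find the largest size $h$ of a set $H$ satisfying \eqref{eq:hall}. We use a standard reduction to matching (cf.\ \cite{tong}). Given such a set, match $j'$ and $j''$ to the children of $j$ for $j\in H$, and to each other for $j\notin H$. This gives $\nu(G_2)\geq n+h$. Conversely, in any matching, the nodes $j$ for which both $j'$ and $j''$ are matched to barred vertices form a set satisfying \eqref{eq:hall}. Every other pair $j',j''$ meets at most one matching edge. Thus $\nu(G_2)=n+h$, and $n-h=2n-\nu(G_2)$.
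\end{proof}

\begin{remark}
Taking $S=H$ in \eqref{eq:hall} gives the bound $|O|\geq n/2$ of \cite{sun}. An optimal observation set, together with weights that realize it, can be found in polynomial time by Edmonds' matching algorithm \cite{edmonds}.
\end{remark}

\section{Recurrent Neural Networks with Dense Weights}\label{sec:dense}
We now consider ReLU networks with $W=PQ\tr$, where $P,Q\in\R^{n\times r}$ and $1\leq r\leq n$. This includes unrestricted weights, for $r=n$, and the low-rank connectivity used in models of neural recordings \cite{pals}. We call the network \emph{generic of rank $r$} if the entries of $P$, $Q$, and $\bvec$ are algebraically independent over $\mathbb Q$, which holds almost everywhere. Taking $g=P_{11}$ and $A=(P/g)Q\tr$ shows that such a network has generic gain and bias.

The difficulty is that the same matrix acts at every time step. We handle it by making each exterior power of $W$ nearly of rank one, a device familiar from the theory of linear groups \cite{tits}. Call a multivector a \emph{word} if it has the form
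\[
(\Lambda^{d_k}W)\,\Psi_k\,(\Lambda^{d_{k-1}}W)\cdots\Psi_1\,(\Lambda^{d_0}W)\,\omega_0,\qquad k\geq0,\quad d_0,\ldots,d_k\in\iv0r,
\]
where $\omega_0$ is a nonzero integer vector and the $\Psi_j$ are nonzero integer matrices of compatible sizes.

\begin{lemma}\label{lem:word}
For a generic network of rank $r$, every coordinate of every word is nonzero. In particular, all minors of $W$ of order at most $r$ are nonzero.
\end{lemma}
\begin{proof}
Each coordinate is an integer polynomial in $P$ and $Q$, so it suffices to show that this polynomial is not identically zero. Regard the entries as indeterminates and replace $P$ by $P\diag(z^r,\ldots,z)$. By the Cauchy--Binet formula, the leading coefficient of $\Lambda^dW$ in $z$ is $\mathbf p_d\mathbf q_d\tr$, where $\mathbf p_d$ and $\mathbf q_d$ are the exterior products of the first $d$ columns of $P$ and $Q$. In the $I$-th coordinate of the word, the highest possible power of $z$ therefore has the coefficient
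\[
(\evec_I\tr\mathbf p_{d_k})\,(\mathbf q_{d_0}\tr\omega_0)\prod_{j=1}^k\bigl(\mathbf q_{d_j}\tr\Psi_j\mathbf p_{d_{j-1}}\bigr).
\]
For any $d$ and $d'$, the vectors $\mathbf p_d$ and $\mathbf q_{d'}$ can independently be made equal to any basis multivectors. Each factor is thus a nonzero polynomial, and so is the product.
\end{proof}

Recall that the Pl\"ucker vector of a subspace is the exterior product of a basis, defined up to a scalar. Call a subspace of dimension $d$ \emph{uniform} if all coordinates of its Pl\"ucker vector are nonzero. This means that its projection onto any $d$ coordinates is bijective.

For $t\geq1$, let $Z(t),J(t),S(t)$ be disjoint sets of nodes, and let $Z(0)$ be any set of nodes. Let $C(t)$ select the coordinates in $Z(t)$. Define $\mathcal V(0):=\ker C(0)$ and
\begin{equation}\label{eq:spaces}
\mathcal U(t):=W\mathcal V(t-1),\qquad
\mathcal V(t):=\pi_{J(t)}\bigl(\mathcal U(t)\cap\ker C(t)\bigr)\oplus\R^{S(t)}.
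\end{equation}

\begin{lemma}\label{lem:uniform}
For a generic network of rank $r$, every $\mathcal U(t)$ is uniform.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:word}, it suffices to show that each $\mathcal U(t)$ has a word as its Pl\"ucker vector. We use induction on $t$.

Suppose first that $\mathcal V(t)$ is a coordinate subspace $\R^I$, as it is for $t=0$. Choose $I'\subseteq I$ with $|I'|=\min(|I|,r)$. The word $(\Lambda^{|I'|}W)\evec_{I'}$ is nonzero, so it is the Pl\"ucker vector of $W\R^{I'}$. This space equals $\mathcal U(t+1)$, because either $I'=I$ or the space already has dimension $r=\rank W$.

Now let $t\geq1$, let the word $\omega$ be the Pl\"ucker vector of $\mathcal U(t)$, and omit $t$ from $Z,J,S$. Put $\ell=\dim\mathcal U(t)-|Z|$. By uniformity, $\mathcal V(t)=\R^S$ if $\ell\leq0$, and $\mathcal V(t)=\R^{J\cup S}$ if $\ell\geq|J|$. These cases have been treated, so assume that $0<\ell<|J|$.

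Choose a basis matrix of $\mathcal U(t)$ whose rows in $Z$ are $\begin{bmatrix}I_{|Z|}&0\end{bmatrix}$. Its last $\ell$ columns span $\mathcal U(t)\cap\ker C(t)$. Expanding minors along the rows in $Z$ shows that the projection of this space onto $\R^J$ has dimension $\ell$ and Pl\"ucker vector
\[
\widetilde\omega=\sum_{I\subseteq J,\ |I|=\ell}\pm\,\omega_{Z\cup I}\,\evec_I,
\]
where the signs depend only on $Z$ and $I$. Choose $S'\subseteq S$ with $|S'|=\min(|S|,r-\ell)$. The map $\Psi:\omega\mapsto\widetilde\omega\wedge\evec_{S'}$ is given by a nonzero integer matrix, and $\Psi\omega$ is the Pl\"ucker vector of a subspace $\mathcal V'\subseteq\mathcal V(t)$. The word $(\Lambda^{\ell+|S'|}W)\Psi\omega$ is nonzero, so it is the Pl\"ucker vector of $W\mathcal V'$. Either $\mathcal V'=\mathcal V(t)$ or $\dim W\mathcal V'=r$. In both cases $W\mathcal V'=\mathcal U(t+1)$.
\end{proof}

We obtain the following counterpart of the theorems of Aeyels and Takens \cite{aeyels,takens}. The readings may come from one node or several, and their times are arbitrary.

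\begin{theorem}\label{thm:readings}
Consider two trajectories of a generic ReLU network of rank $r$. If $x_i(t)=x_i'(t)>0$ for $2r+1$ distinct pairs $(i,t)$ with $t\in\iv1T$, then $\xvec(T)=\xvec'(T)$. If $r=n$, pairs with $t=0$ may also be counted.
\end{theorem}
\begin{proof}
Let $Z(t)$ be the set of nodes $i$ for which $(i,t)$ is one of the given pairs. For $t\geq1$, let $S(t)$ consist of the nodes that are active in exactly one of the trajectories. Let $J(t)$ consist of the nodes outside $Z(t)$ that are active in both. The nodes of $Z(t)$ are active in both and have equal pre-activations. Hence, by induction, the spaces \eqref{eq:spaces} satisfy
\begin{equation}\label{eq:membership}
\xvec(t)-\xvec'(t)\in\mathcal V(t)\quad(t\geq0),\qquad \uvec(t)-\uvec'(t)\in\mathcal U(t)\cap\ker C(t)\quad(t\geq1).
\end{equation}

The matrix $M$ of Lemma \ref{lem:key} has $2r+1$ rows and rank at most $2r$. This is clear for $r=n$. For $r<n$, it holds because $Z(0)=\emptyset$, so all rows of $R(0)$ and $R'(0)$ lie in the row space of $A$. Choose $\lambda\neq0$ with $\lambda M=0$, and put $q(s)=\lambda R(s)$. Then $q(0)=0$. By Lemma \ref{lem:key}, $q(s)$ vanishes on $\R^{S(s)}$ for $s\geq1$.

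We show by induction that $q(s)$ vanishes on $\mathcal V(s)$ and that, for $s\geq1$, $q(s)D(s)$ vanishes on $\mathcal U(s)$. Suppose that $q(s-1)$ vanishes on $\mathcal V(s-1)$. So does $C(s-1)$, and \eqref{eq:adjoint} then shows that $q(s)D(s)$ vanishes on $A\mathcal V(s-1)=\mathcal U(s)$. For $\eta\in\mathcal U(s)\cap\ker C(s)$, the vectors $D(s)\eta$ and $\pi_{J(s)}\eta$ differ by an element of $\R^{S(s)}$. Hence $q(s)$ vanishes on $\mathcal V(s)$.

Let $t$ be the last time with $\lambda_t\neq0$. Then $q(t)=\lambda_tC(t)\neq0$, so $t\geq1$. Since $C(t)D(t)=C(t)$, the row vector $\lambda_tC(t)$ vanishes on $\mathcal U(t)$. The coordinates in $Z(t)$ are therefore dependent on $\mathcal U(t)$. By Lemma \ref{lem:uniform}, this forces $|Z(t)|>\dim\mathcal U(t)$, and hence $\mathcal U(t)\cap\ker C(t)=\{0\}$. By \eqref{eq:membership}, $\uvec(t)=\uvec'(t)$. The trajectories coincide from time $t\leq T$ onward.
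\end{proof}

For $r=n\geq3$, with readings at time $0$ allowed, the number $2n+1$ cannot be lowered.

\begin{proposition}\label{prop:sharp}
For every $n\geq3$, there is a nonempty open set of ReLU networks on $\R^n$, each having two trajectories with $x_1(t)=x_1'(t)>0$ for $t\in\iv0{2n-1}$ and $\xvec(2n-1)\neq\xvec'(2n-1)$.
\end{proposition}
\begin{proof}
Consider the network
\begin{eqnarray*}
x_i(t+1)&=&[x_{i+1}(t)+1]_+,\qquad 1\leq i\leq n-3,\\
x_{n-2}(t+1)&=&[x_{n-1}(t)-x_n(t)+1]_+,\\
x_{n-1}(t+1)&=&[x_n(t)+1]_+,\\
x_n(t+1)&=&[x_1(t)+2x_n(t)-n]_+.
\end{eqnarray*}
It has two fixed points with $x_i=n-i$ for $i\leq n-2$, and with $(x_{n-1},x_n)=(2,1)$ or $(1,0)$. No pre-activation vanishes at either point. The Jacobian at the first point is the invertible matrix $W$. The Jacobian at the second is the nilpotent matrix $W_0$ obtained by replacing the last row of $W$ by zero.

The rows $\evec_1\tr W^t$, $t\in\iv0{n-1}$, are the transposes of
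\[
\evec_1,\ \ldots,\ \evec_{n-2},\ \ \evec_{n-1}-\evec_n,\ \ -\evec_1-\evec_n.
\]
For $W_0$, the last vector is replaced by $\evec_n$. Both lists are bases. Suppose that $\evec_1\tr W^t\vvec=\evec_1\tr W_0^t\vvec'$ for $t\in\iv0{2n-1}$. The equations with $t\geq n$ give $W^n\vvec=0$, so $\vvec=0$, and the others then give $\vvec'=0$.

With these two activation patterns frozen, the equations $x_1(t)=x_1'(t)$, $t\in\iv0{2n-1}$, thus form a nonsingular linear system for $(\xvec(0),\xvec'(0))$. Its solution is the pair of fixed points, and it depends continuously on $(W,\bvec)$. For nearby parameters, the two trajectories keep their activation patterns and stay near the respective fixed points up to time $2n-1$.
\end{proof}

Finally, we return to the initial state. For $X=\R^n$ or $X=\R^n_{\geq0}$, let
\[
a:=\min_{\xi\in X}\bigl|\{i\mid (W\xi+\bvec)_i>0\}\bigr|
\]
be the smallest possible number of active nodes.

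\begin{theorem}\label{thm:number}
Every generic ReLU network of rank $r$ satisfies
\[
n-\min(r,a)\ \leq\ m^\star\ \leq\ n-\min(r,a)+1.
\]
Moreover, the network is observable with horizon $2r+1$ from every set $O$ with $|O|\geq n-\min(r,a-1)$.
\end{theorem}
\begin{proof}
Let $\xi$ attain the minimum $a$. All blocks of $\mathcal O_N(\xi)$ after the first have the right factor $D(1)W$, whose rank is at most $\min(r,a)$. If the network is observable from $O$, Theorem \ref{thm:main}(a) gives $n\leq|O|+\min(r,a)$.

For $a=0$, the remaining statements are trivial. Let $a\geq1$ and $|H|\leq\min(r,a-1)$. At every time $t\geq1$, at least one observation node is active. By Theorem \ref{thm:readings}, two trajectories in $X$ with equal outputs up to time $2r+1$ coincide at that time.

Suppose that $\xvec(t)=\xvec'(t)$ for some $t\in\iv1{2r+1}$. The vector $\delta=\xvec(t-1)-\xvec'(t-1)$ is supported on $H$, and $W\delta$ vanishes on the nodes active at time $t$. There are at least $a>|H|$ such nodes. All minors of $W$ of order $|H|\leq r$ are nonzero by Lemma \ref{lem:word}, so $\delta=0$. Backward induction gives $\xvec(0)=\xvec'(0)$. The upper bound follows because $\min(r,a-1)\geq\min(r,a)-1$.
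\end{proof}

\begin{remark}
For $r=n$ and $X=\R^n$, we have $a=0$. Thus almost every dense ReLU network needs all $n$ nodes to determine its initial state, whereas $2n+1$ positive readings of a single node determine its current state.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
This paper studied global finite-horizon observability of RNNs with continuous nondecreasing PWA activations. For every weight matrix, once the gain and bias are generic, the Kalman rank condition along all trajectories is necessary and sufficient. The rank obstruction behind the lower bound of \cite{sun} is therefore the only obstruction outside a null set of gains and biases.

We also determined numbers of observation nodes. On any graph, almost every leaky ReLU network needs the same number as a generic linear system. For ReLU on $\R^n$, the best case over all networks supported on a graph is given by a maximum matching in an auxiliary graph. For generic dense ReLU networks of a given rank, the number is determined to within one by the rank and the smallest number of active nodes.

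Two questions remain open. For a general ReLU network, we give no bound on the horizon $L$ at which the rank condition first holds, so Theorem \ref{thm:main} does not by itself yield a decision procedure. We also do not know whether the factor $n+2$ between the local and global horizons can be replaced by a constant.

\begin{thebibliography}{99}
\bibitem{liu13} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Observability of complex systems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.
\bibitem{kalman} R. E. Kalman, ``On the general theory of control systems,'' in \emph{Proc. First IFAC Congress}, 1960.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol. 19, 1974.
\bibitem{olshevsky} A. Olshevsky, ``Minimum input selection for structural controllability,'' arXiv:1407.2884, 2014.
\bibitem{pequito} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Automat. Control}, vol. 61, 2016.
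\bibitem{hermann} R. Hermann and A. J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Automat. Control}, vol. 22, 1977.
\bibitem{aeyels} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol. 19, 1981.
\bibitem{takens} F. Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math. 898, Springer, 1981.
\bibitem{joly} R. Joly, ``Observation and inverse problems in coupled cell networks,'' \emph{Nonlinearity}, vol. 25, 2012.
\bibitem{angulo} M. T. Angulo, A. Aparicio, and C. H. Moog, ``Structural accessibility and structural observability of nonlinear networked systems,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol. 7, 2020.
\bibitem{albertini} F. Albertini and E. D. Sontag, ``State observability in recurrent neural networks,'' \emph{Systems Control Lett.}, vol. 22, 1994.
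\bibitem{bemporad} A. Bemporad, G. Ferrari-Trecate, and M. Morari, ``Observability and controllability of piecewise affine and hybrid systems,'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.
\bibitem{vidal} R. Vidal, A. Chiuso, and S. Soatto, ``Observability and identifiability of jump linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{babaali} M. Babaali and M. Egerstedt, ``Observability of switched linear systems,'' in \emph{Hybrid Systems: Computation and Control}, Springer, 2004.
\bibitem{puthawala} M. Puthawala, K. Kothari, M. Lassas, I. Dokmani\'c, and M. de Hoop, ``Globally injective ReLU networks,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{sun} L. Sun, W.-K. Ching, and T. Akutsu, ``On the number of observation nodes in recurrent neural networks with linear threshold and ReLU functions,'' arXiv:2608.29650, 2026.
\bibitem{leaky} L. Sun, W.-K. Ching, S. Azuma, and T. Akutsu, ``On the observability and controllability of Leaky-ReLU networks,'' arXiv:2608.09059, 2026.
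\bibitem{tong} P. Tong, E. L. Lawler, and V. V. Vazirani, ``Solving the weighted parity problem for gammoids by reduction to graphic matching,'' in \emph{Progress in Combinatorial Optimization}, Academic Press, 1984.
\bibitem{edmonds} J. Edmonds, ``Paths, trees, and flowers,'' \emph{Canad. J. Math.}, vol. 17, 1965.
\bibitem{pals} M. Pals, A. E. Sa\u{g}tekin, F. Pei, M. Gloeckler, and J. H. Macke, ``Inferring stochastic low-rank recurrent neural networks from neural data,'' arXiv:2406.16749, 2024.
\bibitem{tits} J. Tits, ``Free subgroups in linear groups,'' \emph{J. Algebra}, vol. 20, 1972.
\end{thebibliography}

\end{document}
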